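\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\longthmtitle}[1]{\mbox{}\textup{\bf (#1):}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\tI}{\tilde{I}}
\newcommand{\tS}{\tilde{S}}
\newcommand{\bR}{\bar{R}}
\newcommand{\bB}{\bar{B}}
\newcommand{\bT}{\bar{T}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}

\begin{document}

\title{\LARGE\bf Infection-Curing Equilibria for the Average Infection Rate in Polya Contagion Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the zero-sum infection-curing game on a connected Polya contagion network in which every super urn initially holds both colours. Harrington, Alajaji and Gharesifard obtained a deterministic Nash equilibrium for a one-step proxy of this game. We treat the multi-step game on the average infection rate itself. Suppose that the budgets are unequal and that the players observe past draws and allocations. We prove that at every horizon $n$ there is a deterministic $\varepsilon$-equilibrium with $\varepsilon$ polynomially small in $n+K$, where $K$ is the scale of the initial urns, and that the infinite-horizon game has an explicit exact equilibrium. If the ratio $\alpha$ of the infection budget to the curing budget is below one and $K$ exceeds an explicit constant, then the upper and lower values are of order $n^{\alpha-1}$. When allocations must instead be fixed in advance, a deterministic infinite-horizon equilibrium exists if the ratio of the larger budget to the smaller exceeds the fractional domination number $\gamma$ of the network, and does not exist if this ratio lies strictly between $1$ and $\gamma$. A two-node example shows that exact deterministic equilibria can fail to exist already at $n=3$.
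\end{abstract}

\begin{IEEEkeywords}
Network epidemics; interacting Polya urns; zero-sum stochastic games; curing policies; fractional domination.
\end{IEEEkeywords}

\section{Introduction}

How to spend a limited curing budget is a basic question in the control of epidemics on networks; see~\cite{NPP} for a survey. For the Susceptible-Infected-Susceptible model, the budget needed depends on the topology~\cite{DOT} and on what the controller can observe~\cite{HC}. When the spread is driven by an opponent, the question becomes a dynamic game, as in models of competing products~\cite{MB} and opinions~\cite{MV}.

We consider such a game for the infinite-memory Polya network contagion process of Hayhoe, Alajaji and Gharesifard~\cite{HAG18}. Each node holds an urn of red (infection) and black (health) balls, and it samples from a ``super urn'' that pools its own urn with those of its neighbours. The problem of minimizing the limiting average infection rate under a per-step budget was posed in~\cite{HAG19}. That work gives policies which turn the urn proportions into supermartingales by matching the infection node by node, but they need not respect a budget, and they use the infection parameters of the current step. A finite-memory variant of the process is analyzed in~\cite{SAG}.

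Harrington, Alajaji and Gharesifard~\cite{games,source} introduced the two-sided problem, in which one player distributes curing resources and the other distributes infection resources at every step. They replaced the average infection rate by a one-step proxy, the expected network exposure, and proved that the proxy game has a deterministic Nash equilibrium~\cite[Theorem~3]{source}. For the original game,~\cite{games} reports equal-budget simulations in favour of an equilibrium and leaves the finite- and infinite-horizon cases open. We know of no later equilibrium result for this game.

In this paper, we work with the average infection rate directly. We assume throughout that the network is connected and that every super urn initially holds both colours, and all policies are deterministic. We first extend the existence statement of~\cite[Theorem~3]{source} to every horizon, provided that only one round is contested and later reinforcement treats the colours equally. We then show that with two contested rounds an exact equilibrium may not exist. A general finite-horizon theorem must therefore allow an error.

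Our main result, Theorem~\ref{thm:main}, concerns unequal budgets and feedback policies, which may use past draws and past allocations. It gives an $\varepsilon$-equilibrium at every horizon $n$ with $\varepsilon=C(n+K)^{-c}$, where $K$ is the scale of the initial urns and the constants do not depend on $n$ or $K$. It also gives an exact equilibrium at the infinite horizon. There, the player with the larger budget repeats the opponent's last allocation and spreads the surplus in proportion to its own past allocations. If the ratio $\alpha$ of the infection budget to the curing budget is below one and $K$ is large enough, the upper and lower values are of order $n^{\alpha-1}$. This is the classical decay rate of a single urn with unequal reinforcements (see~\cite{Janson}); the new point is that neither the topology nor an adaptive opponent changes the exponent. For equal budgets we obtain a weaker result, whose error is small at all horizons when $K$ is large and the initial super urn proportions nearly agree.

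Finally, we consider allocations that are fixed in advance. Here the topology matters through the fractional domination number $\gamma$. For $\alpha<1$, an infinite-horizon equilibrium exists if $\alpha\gamma<1$ and does not exist if $\alpha\gamma>1$.

Section~\ref{sec:model} recalls the process and defines the game. Section~\ref{sec:exact} deals with exact equilibria at finite horizons. In Section~\ref{sec:policies} we analyze specific curing and infection policies, and in Section~\ref{sec:equilibria} we prove the equilibrium theorems. Section~\ref{sec:conclusion} concludes.

\section{Polya Network Contagion}\label{sec:model}

\subsection{The Contagion Process}

Let $\G=(V,\mathcal E)$ be a connected undirected graph on $V=\{1,\dots,N\}$, and let $\N_i'$ consist of node $i$ and its neighbours. For any vector $u$ indexed by $V$, we write $\bar u_i=\sum_{j\in\N_i'}u_j$. After round $t$, node $i$ holds real amounts $R_{i,t}$ and $B_{i,t}$ of red and black balls, so the red proportion of its super urn is
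\[
S_{i,t}=\frac{\bR_{i,t}}{\bR_{i,t}+\bB_{i,t}}.
\]
The initial amounts are $R_{i,0}=KR_i$ and $B_{i,0}=KB_i$, where $\mathbf R,\mathbf B\in\mathbb R_{\ge0}^N$ satisfy $\bR_i,\bB_i>0$ for all $i$. We set $\bT_i=\bR_i+\bB_i$. The factor $K\ge1$ lets us track the dependence on the size of the initial urns; one may always take $K=1$.

In round $t\ge1$, the players simultaneously choose curing parameters $\bx(t)=(\Delta_{b,i}(t))_{i}$ and infection parameters $\by(t)=(\Delta_{r,i}(t))_{i}$. These are nonnegative vectors that sum to fixed budgets $\mathcal B_b>0$ and $\mathcal B_r>0$, respectively. Given the history $\F_{t-1}$, the draws $Z_{i,t}\in\{0,1\}$ are independent, with $P(Z_{i,t}=1\mid\F_{t-1})=S_{i,t-1}$, and
\[
R_{i,t}=R_{i,t-1}+y_i(t)Z_{i,t},\qquad B_{i,t}=B_{i,t-1}+x_i(t)(1-Z_{i,t}).
\]
The network exposure and the average infection rate are
\[
\tS_n=\frac1N\sum_{i=1}^NS_{i,n},\qquad \tI_n=\frac1N\sum_{i=1}^NP(Z_{i,n}=1)=E[\tS_{n-1}].
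\]
We put $\tI_\infty=\limsup_n\tI_n$. All of our statements also hold with $\liminf$, by the same proofs.

\subsection{The Infection-Curing Game}

A \emph{feedback policy} chooses the allocation of round $t$ as a deterministic function of all earlier draws and of both players' earlier allocations. A \emph{schedule} is a policy whose allocation depends on $t$ only.

\begin{problem}\longthmtitle{Game on the Average Infection Rate}\label{pb:game}
For a horizon $n\le\infty$, the curing player minimizes $\tI_n$ and the infection player maximizes it. Find an $\varepsilon$-equilibrium, i.e., a pair of policies from which neither player can gain more than $\varepsilon$ by deviating alone. The case $\varepsilon=0$ is a Nash equilibrium.
\end{problem}

We study this problem within each class of policies. The upper and lower values, $\inf\sup\tI_n$ and $\sup\inf\tI_n$, are denoted by $v_n^+,v_n^-$ for feedback policies and by $w_n^+,w_n^-$ for schedules. They coincide whenever a Nash equilibrium exists. If a curing policy guarantees $\tI_n\le U$ and an infection policy guarantees $\tI_n\ge L$, then the pair is a $(U-L)$-equilibrium.

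Exchanging the colours replaces $\tI_n$ by $1-\tI_n$, and scaling all amounts by a common factor changes nothing. We therefore assume without loss of generality that
\[
\mathcal B_b=1,\qquad \mathcal B_r=\alpha\in(0,1].
\]
We use the notation
\[
\tau_n=1+\frac nK,\qquad K_0=10\sum_{i=1}^N\frac1{\bB_i},\qquad \theta=\min\Big\{1,\frac K{K_0}\Big\}.
\]
The positive constants $c,C$ depend only on $\G,\mathbf R,\mathbf B,\alpha$, while $c_K,C_K$ may also depend on $K$. They may change from line to line, and they never depend on the policies or the horizon. We write $\asymp$ for equality up to a factor between $c_K$ and $C_K$.

The \emph{fractional domination number} of $\G$ (see~\cite{SU}) is
\begin{equation}\label{eq:gamma}
\gamma=\min\Big\{\sum_jd_j: d\ge0,\ \bar d_i\ge1\ \forall i\Big\}=\max\Big\{\sum_jd_j: d\ge0,\ \bar d_i\le1\ \forall i\Big\},
\end{equation}
where the equality is linear programming duality. We have $1\le\gamma\le N$, with $\gamma=1$ exactly when some node is adjacent to all the others.

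\section{Exact Equilibria at Finite Horizons}\label{sec:exact}

We use the minimax theorem in the following form: a continuous convex-concave function on a product of compact convex sets has a saddle point~\cite{Sion}.

\begin{proposition}\longthmtitle{One Contested Round}\label{prop:one}
Fix $t<n$ and the history up to time $t-1$. Suppose that in each round $k>t$, node $j$ receives a prescribed amount $\Delta_j(k)\ge0$ of whichever colour it draws. Then $E[\tS_{n-1}\mid\F_{t-1}]$ is convex in $\bx(t)$ and concave in $\by(t)$, and the game on this payoff has a Nash equilibrium.
\end{proposition}

\begin{IEEEproof}
After time $t$ the urn sizes evolve deterministically. Hence, for $s\ge t$, the quantities $\sigma_{i,s}=E[S_{i,s}\mid\F_t]$ satisfy
\[
\sigma_{i,s}=\frac{\bR_{i,t}+\sum_{k=t+1}^s\sum_{j\in\N_i'}\Delta_j(k)\sigma_{j,k-1}}{\bR_{i,t}+\bB_{i,t}+\sum_{k=t+1}^s\bar\Delta_i(k)}.
\]
The reciprocal of a positive affine function is log-convex, and sums and products preserve log-convexity. By induction, $\sigma_{i,s}$ is log-convex, and so convex, in $(B_{j,t})_j$. By symmetry, $1-\sigma_{i,s}$ is convex in $(R_{j,t})_j$. For fixed draws in round $t$, these two vectors are affine in $\bx(t)$ and $\by(t)$, respectively, and the law of those draws does not depend on the allocations. Averaging over the draws and applying the minimax theorem gives the result.
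\end{IEEEproof}

The case $n=t+1$ is the game of~\cite[Theorem~3]{source}, and the last step above follows the proof given there. In particular, Problem~\ref{pb:game} has a Nash equilibrium for $n\le2$. This range cannot be extended.

\begin{proposition}\longthmtitle{Two Contested Rounds}\label{prop:two}
Let $\G$ consist of two adjacent nodes, with $K=1$, $R_i=\alpha/2$ and $B_i=1/4$. For all sufficiently small $\alpha$, the game on $\tI_3$ has no Nash equilibrium, either in feedback policies or in schedules.
\end{proposition}

\begin{IEEEproof}
The two super urns coincide. Let $\rho$ and $\beta$ be their red and black contents after round one. In round two the payoff is convex-concave and invariant under exchanging the nodes. The sets of optimal allocations are thus convex and symmetric, so the even split is optimal for each player. The value of this round is $\Psi(\rho,\beta)=\rho\,\Phi(\rho,\beta,\alpha)$, where
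\[
\Phi=\frac1{(\rho+\beta)^2}\left[\frac{\rho(\rho+\alpha)}{\rho+\beta+\alpha}+\frac{\beta(2\rho+\alpha)}{\rho+\beta+(1+\alpha)/2}+\frac{\beta^2}{\rho+\beta+1}\right].
\]
This function is smooth near $\{0\}\times[\frac12,\frac32]\times\{0\}$, with $\Phi(0,\beta,0)=1/(\beta+1)$ and $\partial_\rho\Phi(0,1,0)=1/12$. Hence, for small $\alpha$ and all $\rho\in[\alpha,2\alpha]$ and $\beta\in[\frac12,\frac32]$,
\begin{equation}\label{eq:signs}
\Psi_{\beta\beta}(\rho,\beta)>0,\qquad \Psi_{\rho\rho}(\rho,1)>0,\qquad \Psi_{\rho\beta}(\rho,\beta)<0.
\end{equation}

The even split needs no feedback. In both classes, the upper and lower values are therefore those of the first-round game with payoff $E[\Psi(\rho,\beta)]$. Up to an additive constant and a positive factor, this payoff is
\[
J(\bx,\by)=\Psi(\alpha+y_1,\tfrac12+x_2)+\Psi(\alpha+y_2,\tfrac12+x_1).
\]
If a Nash equilibrium exists, then $J$ has a saddle point $(\bx^*,\by^*)$. By~\eqref{eq:signs}, $\max_{\by}J(\cdot,\by)$ is strictly convex. It is also symmetric, so $\bx^*=(\frac12,\frac12)$. Then $J(\bx^*,\cdot)$ is strictly convex, so $\by^*$ is an endpoint, say $(\alpha,0)$. The derivative of $J((1-x_2,x_2),\by^*)$ at $x_2=\frac12$ equals $\Psi_\beta(2\alpha,1)-\Psi_\beta(\alpha,1)<0$. Thus $\bx^*$ is not a best response, a contradiction.
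\end{IEEEproof}

\section{Curing and Infection Policies}\label{sec:policies}

\subsection{Curing Policies}

The \emph{tracking policy} starts from the uniform allocation $x_i(1)=1/N$ and continues with
\begin{equation}\label{eq:track}
\bx(t+1)=\by(t)+\frac{1-\alpha}{K+t-1}\Big(K\bx(1)+\sum_{s=2}^t\bx(s)\Big).
\end{equation}
By induction, each of these vectors sums to one. The policy uses neither the edges of $\G$ nor the draws. The \emph{dominating schedule} plays $\bx(t)=d/\gamma$ in every round, where $d$ attains the minimum in~\eqref{eq:gamma}.

We analyze the two policies together. We begin with a concentration bound of a standard type (cf.~\cite{Freedman,HRMS}). If $H_t$ is an adapted process with $H_0=0$, its \emph{compensator} is $\Lambda_t=\sum_{s\le t}E[H_s-H_{s-1}\mid\F_{s-1}]$.

\begin{lemma}\label{lma:conc}
Suppose that $H_t$ has increments in $[0,1]$. Let $z\ge1$ and $\phi(u)=5z+6z^{1/3}u^{2/3}$. With probability at least $1-4e^{-z}$,
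\[
|H_t-\Lambda_t|\le\phi(\min\{H_t,\Lambda_t\})-1\quad\text{for all }t.
\]
\end{lemma}

\begin{IEEEproof}
For $|\lambda|\le1$ and $u\in[0,1]$, we have $e^{\lambda u}\le1+(\lambda+\lambda^2)u$. Hence $\exp(\lambda(H_t-\Lambda_t)-\lambda^2\Lambda_t)$ is a supermartingale, and the probability that it ever exceeds $e^{kz}$ is at most $e^{-kz}$. Take $\lambda=\pm2^{-k}$ for all $k\ge1$. Outside an event of probability at most $2\sum_ke^{-kz}\le4e^{-z}$, we get $|H_t-\Lambda_t|\le2^{-k}\Lambda_t+k2^kz$ for all $t$ and $k$. Let $u=\min\{H_t,\Lambda_t\}$. Since $\Lambda_t\le u+|H_t-\Lambda_t|$, it follows that $|H_t-\Lambda_t|\le2^{1-k}u+4^kz$. For the least $k\ge1$ with $8^k\ge u/z$, this is at most $4z+6z^{1/3}u^{2/3}$.
\end{IEEEproof}

The next lemma is the main estimate. The difficulty is that the opponent decides how fast each urn grows, so some urns may remain small, and hence noisy, for arbitrarily long. We handle this by charging the fluctuations of each super urn to its own growth.

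\begin{lemma}\label{lma:envelope}
Let $a\in[0,1]$ and $a_t=a/(K+t-1)$. Suppose that, along every realization and for every node $i$, there are numbers $u_t$ and $W_t$ such that, for all $t\ge1$,
\begin{equation}\label{eq:cover}
W_0\ge K/N,\qquad \bar y_i(t)\le u_t,\qquad W_t-W_{t-1}=u_t+a_tW_{t-1}\le\bar x_i(t+1).
\end{equation}
Let $m^*=\max_i\bR_i/\bB_i$ and $z\ge1$. With probability at least $1-8Ne^{-z}$, for all $i$ and $t$,
\begin{equation}\label{eq:envelope}
\frac{\bR_{i,t}}{\bB_{i,t}}\le m^*\tau_t^{-a}\exp\Big(\frac{K_0z}{2K}+C\Big(\frac zK\Big)^{1/3}+C\,\mathbf 1_{\{a>0\}}\Big).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Note that $0\le u_t\le W_t-W_{t-1}\le1$. We define sequences $A_t,G_t,f_t,g_t$ for each node $i$, omitting the index $i$, together with common sequences $m_t,p_t$. Let $A_0=K\bR_i$, $G_0=K\bB_i$, and
\begin{align*}
A_t&=A_{t-1}+u_tp_{t-1}, & G_t&=G_{t-1}+(W_t-W_{t-1})(1-p_{t-1}),\\
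f_t&=A_t+\phi(A_t), & g_t&=\min\{g\ge G_0: g+\phi(g)\ge G_t\},\\
m_t&=\max_i f_t/g_t, & p_t&=m_t/(1+m_t).
\end{align*}

\emph{Step 1: Comparison with the process.} Apply Lemma~\ref{lma:conc} to the $2N$ processes $\bR_{i,t}-A_0$ and $\bB_{i,t}-G_0$. On the resulting event, we claim that for every $t\ge0$,
\begin{equation}\label{eq:claim}
\bR_{i,t+1}\le f_t\quad\text{and}\quad\bB_{i,t}\ge g_t\quad\text{for all }i.
\end{equation}
Since urn contents never decrease,~\eqref{eq:claim} implies that $S_{j,t}\le p_t$ and $S_{j,t+1}\le p_t$ for all $j$.

The claim is clear for $t=0$. Suppose that it holds at all times before $t$. The red compensator at time $t$ is then at most $\sum_{s\le t}u_sp_{s-1}=A_t-A_0$. Thus $\bR_{i,t}\le f_t-1$, and so $\bR_{i,t+1}\le f_t$. The black compensator is at least
\[
\sum_{s=1}^{t-1}\bar x_i(s+1)(1-p_{s-1})\ge G_{t-1}-G_0\ge G_t-G_0-1.
\]
Thus $G_t\le\bB_{i,t}+\phi(\bB_{i,t})$, and so $\bB_{i,t}\ge g_t$. This proves the claim. It remains to bound $m_t$ by the right-hand side of~\eqref{eq:envelope}.

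\emph{Step 2: One round.} As a function of $G_t$, the quantity $g_t$ is nondecreasing and $1$-Lipschitz, and $g_t\le G_t$. Hence
\[
\xi_t=\phi(A_t)-\phi(A_{t-1}),\qquad \eta_t=(G_t-G_{t-1})-(g_t-g_{t-1})
\]
are nonnegative. Write $m,p,W$ for $m_{t-1},p_{t-1},W_{t-1}$, and let $F=f_{t-1}+u_tp$. Then $f_t=F+\xi_t$ and $F\ge A_t$. Since $g_{t-1}\ge f_{t-1}/m$ and $1-p=p/m$, we also have $g_t+\eta_t\ge(F+a_tWp)/m$. Therefore
\begin{equation}\label{eq:step}
\frac{f_t}{g_t}\le\frac m{1+a_tWp/F}\exp\Big(\frac{\xi_t}{A_t}+\frac{\eta_t}{g_t}\Big).
\end{equation}
Next, $f_{t-1}\le p(f_{t-1}+g_{t-1})$ and $A_{t-1}+G_{t-1}\le K\bT_i+W$. These give
\[
F\le p(W+Q),\qquad\text{where }Q=K\bT_i+1+\phi(K\bT_i+W).
\]
With $\zeta_t=Q/(W+Q)$, we obtain $1+a_tWp/F\ge1+a_t(1-\zeta_t)\ge(1+a_t)e^{-a_t\zeta_t}$. Taking the maximum over the nodes in~\eqref{eq:step} yields
\begin{equation}\label{eq:rec}
m_t\le\frac{m_{t-1}}{1+a_t}\exp\Big(\sum_{i=1}^N\Big[\frac{\xi_t}{A_t}+\frac{\eta_t}{g_t}+a_t\zeta_t\Big]\Big).
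\end{equation}

\emph{Step 3: Summation.} Fix a node. First,
\[
\sum_t\frac{\xi_t}{A_t}\le\int_{A_0}^\infty\frac{\phi'(u)}u\,du=12\Big(\frac z{A_0}\Big)^{1/3}.
\]
Second, $g_t=G_0$ while $G_t\le G_0+\phi(G_0)$, and $G_t-g_t=\phi(g_t)$ afterwards. Hence
\[
\sum_t\frac{\eta_t}{g_t}\le\frac{\phi(G_0)}{G_0}+\int_{G_0}^\infty\frac{\phi'(u)}u\,du=\frac{5z}{G_0}+18\Big(\frac z{G_0}\Big)^{1/3}.
\]
Third, the inequality $1+au\ge(1+u)^a$ gives $\prod_{s\le t}(1+a_s)\ge\tau_t^a$, and so $W_t\ge K\tau_t^a/N$. In particular $Q\le C(K+z+z^{1/3}W^{2/3})$. Since $\zeta_t\le\min\{1,Q/W\}$, we get
\[
\zeta_t\le C\Big(\frac{K+z}{W_{t-1}}\Big)^{1/3}\le C\Big(1+\frac zK\Big)^{1/3}\tau_{t-1}^{-a/3}.
\]
The sum $\sum_ta_t\tau_{t-1}^{-a/3}$ vanishes if $a=0$, and otherwise it is at most $a/K+a\int_1^\infty u^{-1-a/3}du\le4$.

Finally, $1+6h+5h^3\le e^{6h}$ for $h\ge0$, so $m_0\le m^*\exp(C(z/K)^{1/3})$. The terms $5z/G_0$ sum over the nodes to $K_0z/(2K)$. Iterating~\eqref{eq:rec} now gives the required bound.
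\end{IEEEproof}

\begin{proposition}\longthmtitle{Curing Guarantees}\label{prop:upper}
The following hold against every feedback infection policy and for all $n\ge0$.
\begin{enumerate}
\item[(i)] If $\alpha<1$, the tracking policy gives $\tI_{n+1}\le C\tau_n^{-(1-\alpha)\theta}$. Moreover, $\sup_{i,t}t^{1-\alpha}S_{i,t}<\infty$ almost surely.
\item[(ii)] If $\alpha\gamma<1$, the dominating schedule gives $\tI_{n+1}\le C\tau_n^{-(1-\alpha\gamma)\theta}$.
\item[(iii)] If $\alpha=1$, the tracking policy gives $\tI_{n+1}\le\max_iS_{i,0}+CK^{-1/3}$.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
The tracking policy satisfies~\eqref{eq:cover} with $a=1-\alpha$, $u_t=\bar y_i(t)$ and $W_t=K\bar x_i(1)+\sum_{s=2}^{t+1}\bar x_i(s)$. The dominating schedule satisfies it with $a=1-\alpha\gamma$, $u_t=\alpha$ and $W_t=(K+t)/\gamma$.

We have $S_{i,n}\le S_{i,n}^\theta\le(\bR_{i,n}/\bB_{i,n})^\theta$ and $\theta K_0\le K$. Lemma~\ref{lma:envelope} therefore gives
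\[
P\big(\tau_n^{a\theta}S_{i,n}>Ce^{2z/3}\big)\le8Ne^{-z}\quad\text{for all }z\ge1.
\]
Integrating this tail bound proves the estimates in (i) and (ii). Letting $z\to\infty$ in Lemma~\ref{lma:envelope} proves the almost sure statement.

For (iii), we have $a=0$, and $S_{i,n}$ is an increasing $\frac14$-Lipschitz function of $\log(\bR_{i,n}/\bB_{i,n})$. Hence $S_{i,n}\le\max_jS_{j,0}+CzK^{-1/3}$ except with probability at most $8Ne^{-z}$, and we integrate again.
\end{IEEEproof}

\subsection{Infection Policies}

Each infection schedule below \emph{targets} one node per round, i.e., it places the whole budget on that node. In the first $t_0=2N$ rounds, it targets every node twice. Let $\Omega_0$ be the event that the targeted node draws red in each of these rounds. For $t\le t_0$ we have $S_{j,t}\ge K\bR_j/(K\bT_j+t_0)$. Thus $P(\Omega_0)\ge c_K$, and $\tI_n\ge c_K$ for $n\le t_0$. On $\Omega_0$, every node has $R_{j,t_0}\ge2\alpha$, so for $t\ge t_0$ we may define
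\[
h_{j,t}=E\Big[\frac1{R_{j,t}-\alpha}\,\Big|\,\Omega_0\Big]\le\frac1\alpha .
\]
This quantity is nonincreasing in $t$.

\begin{lemma}\label{lma:inverse}
The following hold for every feedback curing policy and all $s,t\ge t_0$.
\begin{enumerate}
\item[(a)] $\tI_{t+1}\ge c_K/(t\min_jh_{j,t})$.
\item[(b)] If round $t+1$ targets $j$, and the number $L$ satisfies $L\ge\bB_{j,t}+\alpha$ along every realization, then $h_{j,t+1}\le e^{-\alpha/L}h_{j,t}+L^{-2}$.
\item[(c)] For any nodes $j,k$, the targets of rounds $s+1,\dots,(N+1)s$ can be fixed in advance so that $h_{k,(N+1)s}\le C_Kh_{j,s}$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
A super urn holds at most $C_Kt$ balls at time $t$, so $S_{j,t}\ge R_{j,t}/(C_Kt)$. By Jensen's inequality, $E[R_{j,t}\mid\Omega_0]\ge1/h_{j,t}$. This proves (a).

For (b), let $\rho=R_{j,t}$ and $h=1/(\rho-\alpha)$. Node $j$ draws red with conditional probability at least $\rho/(\rho+L-\alpha)$, and $h$ then decreases by $\alpha h/\rho$. The conditional expected decrease is thus at least
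\[
\frac{\alpha h}{L+1/h}\ge\frac{\alpha h}L-\frac\alpha{L^2}.
\]
Taking expectations proves (b).

For (c), connectivity gives nodes $j=j_0,j_1,\dots,j_N=k$ with $j_{l-1}\in\N'_{j_l}$. Target $j_l$ in rounds $ls+1,\dots,(l+1)s$. In each of them, $j_l$ draws red with conditional probability at least $q=R_{j_{l-1},ls}/(C_Ks)$. Given $\F_{ls}$, the number of its red draws therefore stochastically dominates a binomial variable $Y$ with parameters $s$ and $q$. Since $R_{j_l,ls}\ge2\alpha$ and $E[1/(1+Y)]\le1/(sq)$, we get $h_{j_l,(l+1)s}\le(C_K/\alpha)h_{j_{l-1},ls}$. Combining these $N$ inequalities proves (c).
\end{IEEEproof}

A curing schedule may shift its effort between regions over time, so the infection has to move as well. By part (c), each move costs a constant factor. We move only when the subsequent gain repays this cost.

\begin{proposition}\longthmtitle{Infection Guarantees}\label{prop:lower}
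Let $\alpha<1$.
\begin{enumerate}
\item[(i)] There is an infection schedule that gives $\tI_n\ge c_Kn^{\alpha-1}$ for all $n$, against every feedback curing policy.
\item[(ii)] If $\alpha\gamma\ne1$, then for every curing schedule there is an infection schedule that gives $\tI_n\ge c_Kn^{\min\{\alpha\gamma,1\}-1}$ for all $n$. If $\alpha\gamma=1$, the same holds with the bound $c_{K,\epsilon}n^{-\epsilon}$, for any fixed $\epsilon\in(0,1)$.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
Let $L_0=\alpha+K\max_i\bB_i$. For (i), target node $1$ in all rounds after $t_0$. Iterating Lemma~\ref{lma:inverse}(b) with $L=L_0+t$ gives
\[
h_{1,t}\le C_Kt^{-\alpha}\Big(1+\sum_{s\ge1}s^{\alpha-2}\Big)\le C_Kt^{-\alpha},
\]
and Lemma~\ref{lma:inverse}(a) applies.

For (ii), the maximum in~\eqref{eq:gamma} provides a probability vector $\mu$ with $\bar\mu_i\le1/\gamma$ for all $i$. Then $\sum_j\mu_j\bar x_j(t)=\sum_i\bar\mu_ix_i(t)\le1/\gamma$. Let $\ell_t\ge0$ be a sequence to be chosen below, and put
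\[
L_{j,t}=L_0+\ell_t+\sum_{s\le t}\bar x_j(s),\qquad \lambda_t=\frac\alpha{L_0+\ell_t+t/\gamma},\qquad \Gamma_t=\sum_{s=t_0}^{t-1}\lambda_s.
\]
These numbers are deterministic, and Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\sum_j\mu_j\frac\alpha{L_{j,t}}\ge\lambda_t.
\end{equation}
Let $\psi_{j,t}=e^{\Gamma_t}h_{j,t}$ and $\chi_t=e^{\Gamma_{t+1}}(L_0+\ell_t)^{-2}$. Since $\Gamma_{(N+1)s}-\Gamma_s\le N\gamma$, there is a constant $0<\omega\le C_K$ such that the move in Lemma~\ref{lma:inverse}(c) satisfies
\begin{equation}\label{eq:move}
\psi_{k,(N+1)s}\le e^\omega\psi_{j,s},\qquad\text{and}\qquad\psi_{j,t}\le e^\omega\psi_{j,s}\ \text{ for } s\le t\le(N+1)s.
\end{equation}

We build the schedule in blocks, the first of which starts at time $t_0$ from node $1$. Consider a block that starts at time $s$ from node $j$, and let $s'=(N+1)s$. For $k$ in the support of $\mu$ and $t\ge s'$, set
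\[
D_{k,t}=\sum_{l=s'}^{t-1}\Big(\frac\alpha{L_{k,l}}-\lambda_l\Big).
\]
Let $s''$ be the first time at which one of these sums is at least $\omega$, and let $k$ be a corresponding node. If there is no such time, let $s''=\infty$ and take any $k$ in the support. The block moves from $j$ to $k$ by time $s'$ and then targets $k$ until time $s''$, when the next block starts from $k$.

For $s'\le t\le s''$, all of the sums are at most $\omega+1$, because $\alpha/L_{k,l}\le1$. Their $\mu$-average is nonnegative by~\eqref{eq:jensen}, so $D_{k,t}\ge-(\omega+1)/\mu_k$. Thus $|D_{k,t}|\le C_K$. For $s'\le t<s''$, Lemma~\ref{lma:inverse}(b) gives
\[
e^{D_{k,t+1}}\psi_{k,t+1}\le e^{D_{k,t}}\psi_{k,t}+e^{D_{k,t+1}}\chi_t.
\]
Together with~\eqref{eq:move}, this yields
\[
\psi_{k,t}\le e^{\omega-D_{k,t}}\psi_{j,s}+C_K\sum_{l=s'}^{t-1}\chi_l,\qquad s'\le t\le s''.
\]
The coefficient of $\psi_{j,s}$ is at most $C_K$ throughout the block and at most one at its end. Chaining the blocks, and using~\eqref{eq:move} during the moves, we obtain
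\begin{equation}\label{eq:chain}
\min_jh_{j,t}\le C_Ke^{-\Gamma_t}\Big(1+\sum_{l=t_0}^{t-1}\chi_l\Big)\quad\text{for all }t\ge t_0.
\end{equation}

If $\alpha\gamma<1$, take $\ell_t=t^{(3+\alpha\gamma)/4}$. Then $e^{\Gamma_t}\asymp t^{\alpha\gamma}$, and $\chi_t\le C_Kt^{-(3-\alpha\gamma)/2}$ is summable. Thus~\eqref{eq:chain} is $O(t^{-\alpha\gamma})$.

If $\alpha\gamma\ge1$, take $\ell_t=(\alpha/\delta-1/\gamma)t$ with $0<\delta<\alpha\gamma$. Then $\Gamma_t=\delta\log t+O(1)$ and $\chi_t=O(t^{\delta-2})$. For $\alpha\gamma>1$ we choose $\delta=(1+\alpha\gamma)/2$, and~\eqref{eq:chain} is $O(1/t)$. For $\alpha\gamma=1$ we choose $\delta=1-\epsilon$, and it is $O(t^{\epsilon-1})$. In each case Lemma~\ref{lma:inverse}(a) completes the proof.
\end{IEEEproof}

\section{Curing-Infection Equilibria}\label{sec:equilibria}

\subsection{Feedback Policies}

Proposition~\ref{prop:upper} controls horizons that are long compared with $K$. For the remaining horizons, we let each player follow a simulated deterministic game. This is the method of control with a guide due to Krasovskii and Subbotin~\cite{KS}. By measuring errors relative to the urn contents, we keep their growth polynomial in $\tau_n$.

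\begin{lemma}\label{lma:guide}
For all $\alpha\in(0,1]$ and $n\ge0$, the game on $\tI_{n+1}$ has an $\varepsilon$-equilibrium in feedback policies with $\varepsilon=CK^{-1/2}\tau_n^{8N+1}$.
\end{lemma}

\begin{IEEEproof}
Consider the deterministic game with $\hat R_{i,0}=K\bR_i$, $\hat B_{i,0}=K\bB_i$, $\hat S_{i,t}=\hat R_{i,t}/(\hat R_{i,t}+\hat B_{i,t})$, and
\[
\hat R_{i,t}=\hat R_{i,t-1}+\sum_{j\in\N_i'}\hat y_j(t)\hat S_{j,t-1},\qquad \hat B_{i,t}=\hat B_{i,t-1}+\sum_{j\in\N_i'}\hat x_j(t)(1-\hat S_{j,t-1}).
\]
The budgets are as before, the payoff is $\frac1N\sum_i\hat S_{i,n}$, and in each round the curing player moves after seeing $\hat\by(t)$. By continuity, compactness and backward induction, this game has a value $\hat v$ and deterministic optimal strategies.

The infection player simulates it with $\hat\bx(t)=\bx(t)$, computes $\hat\by(t)$ from its optimal strategy, and plays $\by(t)=\hat\by(t)$. The curing player simulates it with $\hat\by(t)=\by(t)$, computes the optimal reply $\hat\bx(t)$, and plays it one round late, so that $\bx(t+1)=\hat\bx(t)$, with $\bx(1)$ arbitrary. Both are feedback policies. Whatever the opponent does, the simulated payoff is at least $\hat v$ for the first policy and at most $\hat v$ for the second. It suffices to show, for each of them, that $E|S_{i,n}-\hat S_{i,n}|\le CK^{-1/2}\tau_n^{8N+1}$.

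Let $M$ be the largest deviation, up to time $n$, of any of the processes $\bR_{i,t}-\bR_{i,0}$ and $\bB_{i,t}-\bB_{i,0}$ from its compensator. Doob's inequality gives $E[M]\le C\sqrt n$. The red compensator equals $\sum_{s\le t}\sum_{j\in\N_i'}\hat y_j(s)S_{j,s-1}$. Since $|S_{j,s}-S_{j,s-1}|\le C/K$, the black compensator is within $1+Cn/K$ of $\sum_{s\le t}\sum_{j\in\N_i'}\hat x_j(s)(1-S_{j,s-1})$, with or without the delay.

Let $\delta_t$ be the largest of the numbers $|\bR_{i,t}/\hat R_{i,t}-1|$ and $|\bB_{i,t}/\hat B_{i,t}-1|$. If $\delta_t\le\frac12$, then
\[
|S_{i,t}-\hat S_{i,t}|=\frac{|\bR_{i,t}\hat B_{i,t}-\hat R_{i,t}\bB_{i,t}|}{(\bR_{i,t}+\bB_{i,t})(\hat R_{i,t}+\hat B_{i,t})}\le4\delta_t\hat S_{i,t}(1-\hat S_{i,t}).
\]
Put $\Theta=C(M+\tau_n)/K$. If $t\le n$ and $\delta_s\le\frac12$ for all $s<t$, it follows that
\[
\delta_t\le\Theta+4\sum_{s=1}^t\kappa_s\delta_{s-1},\qquad\text{where }\kappa_s=\sum_{i=1}^N\Big(\frac{\hat R_{i,s}-\hat R_{i,s-1}}{\hat R_{i,s}}+\frac{\hat B_{i,s}-\hat B_{i,s-1}}{\hat B_{i,s}}\Big).
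\]
Each fraction is at most the increment of the corresponding logarithm, so $\sum_{s\le n}\kappa_s\le2N\log(C\tau_n)$. Let $\Theta'=\Theta\,(C\tau_n)^{8N}$. If $\Theta'\le\frac12$, induction gives $\delta_t\le\Theta\prod_{s\le t}(1+4\kappa_s)\le\Theta'$ for all $t\le n$, and so $|S_{i,n}-\hat S_{i,n}|\le\Theta'$. Otherwise, $|S_{i,n}-\hat S_{i,n}|\le1\le2\Theta'$. Since $E[\Theta]\le CK^{-1/2}\tau_n$, the result follows.
\end{IEEEproof}

We can now prove our main result.

\begin{theorem}\longthmtitle{Equilibria for the Average Infection Rate}\label{thm:main}
Let $\G$ be a connected network with $\bR_i,\bB_i>0$ for all $i$, let $\alpha<1$ and $K\ge1$, and consider Problem~\ref{pb:game} with feedback policies.
\begin{enumerate}
\item[(i)] For every finite $n$, the game on $\tI_n$ has an $\varepsilon$-equilibrium with $\varepsilon=C(n+K)^{-c}$.
\item[(ii)] The game on $\tI_\infty$ has a Nash equilibrium with value zero, formed by the tracking policy~\eqref{eq:track} and any infection policy. Under the tracking policy, $\max_iS_{i,n}=O(n^{\alpha-1})$ almost surely.
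\item[(iii)] If $K\ge K_0$, then $v_n^-\asymp v_n^+\asymp n^{\alpha-1}$, and both bounds are guaranteed by policies that do not depend on $n$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Part (ii) follows from Proposition~\ref{prop:upper}(i), since the payoff is never negative. Part (iii) follows from Proposition~\ref{prop:upper}(i) with $\theta=1$ and Proposition~\ref{prop:lower}(i).

For (i), consider the horizon $n+1$ and note that $n+K=K\tau_n$. If $\tau_n\le(n+K)^{1/(40N)}$, then Lemma~\ref{lma:guide} gives an $\varepsilon$-equilibrium with
\[
\varepsilon=C(n+K)^{-1/2}\tau_n^{8N+3/2}\le C(n+K)^{-1/4}.
\]
Otherwise, Proposition~\ref{prop:upper}(i) shows that the tracking policy guarantees $\tI_{n+1}\le C(n+K)^{-c}$, where
\[
c=\frac{(1-\alpha)\min\{1,1/K_0\}}{40N}<\frac14.
\]
This policy and any infection policy then form the required pair.
\end{IEEEproof}

By Proposition~\ref{prop:two}, the error in (i) cannot in general be zero. Some lower bound on the initial black content is also needed in (iii). Indeed, under the uniform infection schedule, $1-S_{i,t}\le K\bB_i/(K\bT_i+\alpha t/N)$ as long as every draw has been red. All draws in the first $n$ rounds are therefore red with probability at least $c_Kn^{-NK\sum_i\bB_i/\alpha}$, which decays more slowly than $n^{\alpha-1}$ when $K\mathbf B$ is small.

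With equal budgets, the tracking policy simply repeats the opponent's last allocation, and either player can use it.

\begin{theorem}\longthmtitle{Equal Budgets}\label{thm:equal}
Let $\G$ be a connected network with $\bR_i,\bB_i>0$ for all $i$, and let $\alpha=1$. The pair of tracking policies is an $\varepsilon$-equilibrium in feedback policies for every horizon $n\le\infty$, with
\[
\varepsilon=\max_iS_{i,0}-\min_iS_{i,0}+CK^{-1/3}.
\]
\end{theorem}

\begin{IEEEproof}
By Proposition~\ref{prop:upper}(iii), the curing player guarantees $\tI_n\le\max_iS_{i,0}+CK^{-1/3}$. Exchanging the colours, the infection player guarantees $\tI_n\ge\min_iS_{i,0}-CK^{-1/3}$.
\end{IEEEproof}

\subsection{Schedules}

When the allocations are fixed in advance, the upper and lower values can have different orders.

\begin{theorem}\longthmtitle{Domination Threshold for Schedules}\label{thm:schedules}
Let $\G$ be a connected network with $\bR_i,\bB_i>0$ for all $i$, let $\alpha<1$ and $K\ge1$, and consider Problem~\ref{pb:game} with schedules.
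\begin{enumerate}
\item[(i)] The game on $\tI_\infty$ has a Nash equilibrium if $\alpha\gamma<1$, and it has none if $\alpha\gamma>1$.
\item[(ii)] If $K\ge K_0$ and $\alpha\gamma\ne1$, then $w_n^-\asymp n^{\alpha-1}$ and $w_n^+\asymp n^{\min\{\alpha\gamma,1\}-1}$.
\item[(iii)] Suppose that no node is adjacent to all the others, and that $K\ge K_0$ or $\alpha\gamma\ge1$. Then for all sufficiently large finite $n$, the game on $\tI_n$ has no Nash equilibrium.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Against a given infection schedule, the tracking policy is itself a schedule. Proposition~\ref{prop:upper}(i) thus gives
\begin{equation}\label{eq:wminus}
w_n^-\le C_Kn^{-(1-\alpha)\theta},\qquad w_\infty^-=0.
\end{equation}
If $\alpha\gamma<1$, the dominating schedule guarantees $\tI_\infty=0$, so it forms a Nash equilibrium with any infection schedule. If $\alpha\gamma>1$, Proposition~\ref{prop:lower}(ii) gives $w_\infty^+\ge c_K>w_\infty^-$. This proves (i).

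In (ii), the lower bounds come from Proposition~\ref{prop:lower}. The upper bounds come from~\eqref{eq:wminus}, Proposition~\ref{prop:upper}(ii) and $\tI_n\le1$.

In (iii) we have $\gamma>1$. Under either hypothesis, the lower bound on $w_n^+$ in Proposition~\ref{prop:lower}(ii) decays more slowly than~\eqref{eq:wminus}, where we take $\epsilon<(1-\alpha)\theta$ if $\alpha\gamma=1$. Hence $w_n^+>w_n^-$ for large $n$.
\end{IEEEproof}

For example, a cycle with $N\ge4$ nodes has $\gamma=N/3$. To eradicate the infection against every opponent, a curing schedule needs at least $N/3$ times the infection budget. With feedback, any budget larger than the opponent's is enough.

\section{Conclusion}\label{sec:conclusion}

We analyzed the infection-curing game on the average infection rate without passing to a one-step proxy. For unequal budgets and feedback policies, we obtained deterministic approximate equilibria at all finite horizons, an exact equilibrium at the infinite horizon, and, for sufficiently large initial urns, the order of the upper and lower values. For schedules and unequal budgets, we identified the fractional domination number as the threshold for an infinite-horizon equilibrium.

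Several cases remain open. For equal budgets, Theorem~\ref{thm:equal} gives a small error only for large and nearly homogeneous initial urns, and we have not settled the game in schedules. We also do not know whether an infinite-horizon equilibrium in schedules exists when $\alpha\gamma=1$. Finally, our feedback policies observe the opponent's past allocations, including the wasted ones, and it would be useful to obtain the same guarantees from the urn contents alone.

\end{document}
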